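# The Circuit–Shot Trade-off in Sparse Gradient Estimation for Black-Box Variational Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient sparsity allows an estimator to run far fewer circuits than the parameter-shift rule. We determine how few when every circuit is measured finitely often. Consider a black-box circuit with $d$ Pauli-rotation parameters whose gradient at the current point has at most $k$ nonzero coordinates. Let each evaluation use $N\ge d$ shots, let $\varepsilon$ be the required Euclidean accuracy, and put $A=N\varepsilon^2/d$. For large $d$, $k\le d^{1/4}$, $\varepsilon\le1/16$ and $(\ln N)^{40}\le A\le d$, we prove that the optimal number of evaluations is $\Theta(k\ln N/\ln A)$. The lower bound covers all adaptive randomized estimators, biased or not. For such $k$, at constant or inverse-polynomial accuracy, an estimator whose total shot count is optimal up to polylogarithmic factors therefore needs $\Omega(k\ln d/\ln\ln d)$ circuits. With noisy linear measurements, $O(k\ln\ln d)$ would suffice, so the obstruction is the curvature of the circuit output. The matching estimator combines high-order simultaneous perturbations with parameter-shift refinement. It also handles approximately sparse gradients, with error proportional to the gradient tail, at an extra factor $O(\ln\ln A)$.

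## 1 Introduction

A gradient of a variational quantum circuit (VQC) is paid for in two resources: the parameter settings submitted to the device, and the shots taken at them (Wierichs et al., 2022). The parameter-shift rule (PSR) uses $2d$ settings for $d$ parameters (Schuld et al., 2019). SGIQ (Anonymous, 2027) lowers this count when the gradient energy concentrates on $k$ coordinates. It ranks coordinates using $m$ directions of simultaneous perturbation stochastic approximation (SPSA; Spall, 1992) and applies PSR to the best $k$, for $2(m+k)$ circuits in total. Its analysis gives sufficient conditions for success but no lower bound.

This leaves open the limit of the approach: *at a given number of shots, how few circuits can recover a sparse gradient?* In the range stated in the abstract, we show that

$$N=(d/\varepsilon^2)^{1+\delta}\ \text{shots per circuit}\quad\Longrightarrow\quad\Theta(k/\delta)\ \text{circuits are necessary and sufficient.}$$

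To cover $d$ parameters with few circuits, an estimator must perturb many parameters at once. The perturbation must also be large enough to rise above shot noise. Nonlinear terms up to degree about $1/\delta$ then exceed the linear signal, and a finite-difference stencil removes them at a cost of about $1/\delta$ circuits per direction. We prove that no arrangement of evaluation points, adaptive or not, avoids this cost.

Earlier work mostly bounds one resource at a time. With exact linear measurements, $O(k\ln\ln d)$ adaptive queries suffice for stable sparse recovery (Indyk et al., 2011; Nakos et al., 2018). The published lower bound for unrestricted adaptivity is $\Omega(k+\ln\ln d)$ (Price & Woodruff, 2013). Qiu & Tong (2024) carry the upper bound over to gradients with exact function values, improving on the compressed-sensing estimator of Cai et al. (2022). For noisy linear measurements, Arias-Castro et al. (2013) and Malloy & Nowak (2014) study the total sensing energy, which corresponds to total shots. Channel-capacity bounds with a logarithm of the signal-to-noise ratio in the denominator are known for nonadaptive measurements (Price & Woodruff, 2012). For VQCs, Coyle et al. (2026) give a Cramér–Rao bound for unbiased estimators, and Kerenidis (2026) trades settings against shots in a specific architecture.

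We make three contributions. First, we prove a determinant inequality that limits how much any set of evaluation points reveals about the gradient in the presence of curvature. Second, we turn it into a circuit lower bound for all adaptive estimators, for $k\le d^{1/4}$. Third, we give an estimator that matches the bound up to a constant factor for exactly sparse gradients in the range above.

## 2 Preliminaries

Let $f(\theta)=\mathrm{Tr}[O\,U(\theta)\rho_0U(\theta)^\dagger]$ with $\|O\|\le1$, where each $\theta_j$ enters one Pauli rotation $e^{-i\theta_jP_j/2}$. PSR states that

$$\partial_jf(\theta)=\tfrac12\big[f(\theta+\tfrac\pi2e_j)-f(\theta-\tfrac\pi2e_j)\big].$$

Iterating it gives $|\partial^\alpha f|\le1$ for every multi-index $\alpha$. We take the current point to be $0$ and write $g=\nabla f(0)$.

Let $\mathrm{tail}_k(g)$ be the Euclidean norm of $g$ after its $k$ largest coordinates in magnitude are deleted. In the terminology of Anonymous (2027), $g$ is $(k,\rho)$-sparse if $\mathrm{tail}_k(g)^2\le(1-\rho)\|g\|_2^2$.

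An *evaluation* chooses $\theta$ and returns $N$ independent measurement outcomes of $O$. Access is black-box: the estimator is not told the input state, the fixed gates or the observable. It may be randomized and may choose each point using all earlier outcomes.

**Definition 1 (Circuit complexity).** *$M^\star(d,k,\varepsilon,N)$ is the least $M$ for which some estimator makes at most $M$ evaluations and returns $\widehat g$ with $\Pr(\|\widehat g-g\|_2\le\varepsilon)\ge2/3$, for every circuit whose gradient at $0$ is $(k,1)$-sparse.*

Throughout, $A:=N\varepsilon^2/d$, and $d_0$ is a sufficiently large absolute constant. Implied constants are absolute unless stated otherwise. We write $\circ$ for the entrywise product of matrices and $\preceq$ for the positive semidefinite (PSD) order.

The following baseline adapts the argument of Arias-Castro et al. (2013).

**Proposition 1 (Shot floor).** *For $k\le d$ and $\varepsilon\le1/16$, the guarantee of Definition 1 requires $\Omega(kd/\varepsilon^2)$ shots in total, however they are allocated.*

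Since $k$ evaluations use $A\cdot kd/\varepsilon^2$ shots, $A$ measures the overhead above this floor. The proof is in Appendix A.1.

## 3 Sparse gradients masked by curvature

### 3.1 A family of hard circuits

Put $C(\theta)=\prod_j\cos(\theta_j/2)$, $\tau_j=\tan(\theta_j/2)$ and $\tau^T=\prod_{j\in T}\tau_j$. For $j\in[d]$ and $\omega\in\{\pm1\}^d$, define

$$s_j(\theta)=\sin\theta_j\prod_{l\ne j}\cos^2\frac{\theta_l}2=2C^2\tau_j,\qquad
\phi_\omega(\theta)=\cos\frac{\langle\omega,\theta\rangle}2+\sin\frac{\langle\omega,\theta\rangle}2-C(\theta).$$

Our instances have the form

$$f(\theta)=\langle g,s(\theta)\rangle+\frac1{24F}\sum_{i=1}^F\gamma_i\,\phi_{\omega_i}(\theta)\,\phi_{\omega_i'}(\theta).\tag{1}$$

**Proposition 2 (Realizability).** *For all $\theta$, $\|s(\theta)\|_2\le1$. If $\|g\|_2+\frac1{4F}\sum_i|\gamma_i|\le\frac12$, then Eq. 1 is the output of one layer of $d$ rotations $R_y(\theta_j)$, for a suitable input state with ancillas and a $\pm1$-valued observable. Moreover, $|f|\le\frac12$ and $\nabla f(0)=g$.*

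The second term of Eq. 1 adds curvature without changing the gradient. We choose it at random, in the manner of random Fourier features (Rahimi & Recht, 2007). Expanding $e^{i\langle\omega,\theta\rangle/2}=C\prod_j(1+i\omega_j\tau_j)$ gives $\phi_\omega=C\sum_{T\neq\emptyset}\pm\,\omega^T\tau^T$, with signs depending only on $|T|$. For uniform $\omega$, therefore,

$$\Phi(\theta,\theta'):=\mathbb E\,\phi_\omega(\theta)\phi_\omega(\theta')=C(\theta)C(\theta')\sum_{T\ne\emptyset}\tau^T\tau'^{\,T}.\tag{2}$$

### 3.2 The masking inequality

A *design* is a list of points $\theta_1,\dots,\theta_M$. Given a design, let $\Phi$ also denote the matrix $(\Phi(\theta_t,\theta_u))_{t,u}$. Let $S=(s_j(\theta_t))_{t,j}$, and let $S_L$ keep the columns in $L$.

**Lemma 1 (Masking).** *Let $r\ge2$ be an integer, $\beta\ge1$ and $\Lambda\ge4\beta(60\beta r^3)^r$. For every design there is a set $H\subseteq[d]$ with $|H|\le16r^9M$ such that, for $L=[d]\setminus H$,*

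$$\ln\det\Big(I+\beta\,S_L^{\top}(I+\Lambda\,\Phi\circ\Phi)^{-1}S_L\Big)\le\frac{2M}r\ln(e\beta r).\tag{3}$$

Without curvature, the left side can be of order $M\ln\beta$. Curvature thus reduces the worth of $M$ circuits to that of about $M/r$ linear measurements. An exceptional set $H$ is unavoidable, because PSR removes all curvature along any one coordinate with two circuits. The proof is in Appendix A.2.

### 3.3 From masking to a circuit lower bound

**Theorem 1 (Lower bound).** *Let $N\ge d\ge d_0$, $k\le d^{1/4}$ and $\varepsilon\le1/16$. If $A_*:=\min\{A,d\}\ge(\ln N)^{40}$, then*

$$M^\star(d,k,\varepsilon,N)\ge\frac{k}{7680}\cdot\frac{\ln N}{\ln A}\cdot\frac{\ln A_*}{\ln A}.$$

An adaptive estimator can steer both its design and the set $H$ toward the support of $g$. Appendix A.3 deals with this through a likelihood-ratio bound that holds separately for every transcript.

## 4 A matching estimator

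### 4.1 Gradient estimator

Like SGIQ, the estimator locates coordinates by simultaneous perturbation and measures them by PSR. Its probes are high-order differences, which go back to Fabian (1967) in stochastic approximation; see Teo (2022) for multi-point differences in VQCs. Its search follows Indyk et al. (2011). We lower the order of the probes as the candidate sets shrink, so that their costs eventually decay geometrically.

**Probes.** Take a nonempty set $U\subseteq[d]$, weights $a\in[0,1]^U$ and independent uniform signs $\Delta_l$. Let $v_l=a_l\Delta_l$ on $U$ and $v_l=0$ elsewhere. With $\widehat f$ denoting an $N$-shot mean, the probe of order $q$ is

$$Y=\frac1h\sum_{0<|i|\le q}w_i\,\widehat f(ihv),\qquad w_i=\frac{(-1)^{i+1}(q!)^2}{i\,(q-i)!\,(q+i)!},\qquad h=\frac{N^{-1/(4q+2)}}{q\sqrt{2|U|}}.\tag{4}$$

It uses $2q$ evaluations. For $q=1$ it is an ordinary SPSA difference.

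**Passes.** A pass on $R\subseteq[d]$ has integer parameters $K\ge1$ and $D\ge2$. Set

$$P_0=1,\qquad D_i=\max\{D,\lfloor P_i^{1/4}\rfloor\},\qquad P_{i+1}=P_iD_i.$$

Give each $l\in R$ a bucket in $[K]$ and labels $b_i(l)\in[D_i]$, all uniform and independent. For each bucket $U$, repeat the following for $i=0,1,\dots$ while $|U|\ge2$ and $P_i<d^2$.

1. Draw fresh signs. Using these signs twice, take probes $Y_0$ with $a_l=1$ and $Y_1$ with $a_l=b_i(l)/D_i$. Both have order $q_i=\lceil4\ln N/\ln(AP_i)\rceil$.
2. Keep in $U$ only the coordinates whose label $b_i(l)$ is the integer nearest to $D_iY_1/Y_0$. If $Y_0=0$, discard $U$.

The pass returns every coordinate that ends alone in its set.

**Algorithm 1** (tail parameter $\kappa\in[1,\sqrt A]$)

1. Set $R=[d]$.
2. For $\ell=0,\dots,\lfloor\log_8k\rfloor$, run $\ell+8$ independent passes on $R$ with $K=\lceil2^{17}k4^{-\ell}\rceil$ and $D=\max\{2,\lfloor\kappa^{2^{-\ell-2}}\rfloor\}$. Then remove the returned coordinates from $R$.
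3. Estimate each removed coordinate by PSR, and set $\widehat g_j=0$ for $j\in R$.

### 4.2 Theoretical guarantees

In this subsection $N\ge d\ge d_0$, $k\le d$, $\varepsilon\le1$ and $A\ge(\ln N)^{40}$. Write $\nu=\varepsilon^2A^{-3/4}$. The proofs are in Appendix B.

**Lemma 2 (Probe error).** *Over the signs and the shots,*

$$\mathbb E\,(Y-\langle g,v\rangle)^2\le36q^2\,\frac{|U|}N\,N^{1/(2q+1)}.$$

**Lemma 3 (Selection).** *Let $T\subseteq R$ with $|T|\le K/10$. If $j\in T$ satisfies*

$$g_j^2\ge6400\,D^2\big(\|g_{R\setminus T}\|_2^2+\nu\big)/K,$$

*then a pass returns $j$ with probability at least $1/2$.*

**Theorem 2 (Upper bound).** *Under the assumptions of this subsection, for every circuit, Algorithm 1 returns $\widehat g$ such that*

$$\|\widehat g-g\|_2^2\le2\kappa\,\mathrm{tail}_k(g)^2+\varepsilon^2$$

*with probability at least $2/3$. The number of evaluations is*

$$O\Big(k\,\frac{\ln N}{\ln A}\,\ln\Big(2+\frac{\ln A}{\ln2\kappa}\Big)\Big).$$

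For $\kappa=\sqrt A$ the last factor is constant. For $\kappa=1$ it is $O(\ln\ln A)$, and a $(k,\rho)$-sparse gradient is recovered with squared error at most $2(1-\rho)\|g\|_2^2+\varepsilon^2$.

### 4.3 Gradient-circuit cost

Theorem 1 and Theorem 2 with $\kappa=\sqrt A$ give the main result.

**Corollary 1 (Optimal trade-off).** *If $N\ge d\ge d_0$, $k\le d^{1/4}$, $\varepsilon\le1/16$ and $(\ln N)^{40}\le A\le d$, then*

$$M^\star(d,k,\varepsilon,N)=\Theta\Big(\frac{k\ln N}{\ln A}\Big).$$

For one sample and one observable, SGIQ makes $2(m+k)$ gradient evaluations. In this range it can meet Definition 1 only if $m+k=\Omega(k\ln N/\ln A)$. This holds for every choice of radius, selection rule and post-processing.

The bound also applies when shots are allocated unevenly.

**Corollary 2 (Total cost).** *Fix $a\ge42$. Let $d$ be large, $k\le d^{1/4}$ and $d^{-a}\le\varepsilon\le1/16$. Suppose that an estimator meets the guarantee of Definition 1 with at most $M$ evaluations and $T$ shots in total, allocated adaptively. With constants depending on $a$:*

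*(i) If $T\le(kd/\varepsilon^2)(\ln d)^a$, then $M=\Omega(k\ln d/\ln\ln d)$. Algorithm 1 attains this order within this shot budget.*

*(ii) If $M\le ak\ln\ln d$, then $T\ge(kd/\varepsilon^2)\,d^{\,\Omega(1/\ln\ln d)}$.*

Curvature is essential to these bounds. If $f=\langle g,s\rangle$ is promised, one evaluation at $\tau=v/\sqrt{|U|}$ estimates $\langle g,v\rangle$ without bias. Its variance is at most $2|U|/N$, because $C^2\ge e^{-1}$ there. With these probes, Algorithm 1 needs only $O(k\ln\ln d)$ evaluations at polylogarithmic $A$.

## 5 Conclusion

In the range of Corollary 1, the number of circuits multiplied by the logarithm of the shot overhead is $\Theta(k\ln N)$. Locating coordinates by simultaneous perturbation and then applying PSR is optimal there, once the probes are adaptive and have the right order.

The lower bound is a worst-case statement about black-box access and sparsity at one point. It does not apply when a known causal cone reveals the support. The results are asymptotic, and the constants are not tuned for small circuits. We have not determined the exact order for $A<(\ln N)^{40}$, for $A$ superpolynomial in $d$, or for $k>d^{1/4}$. We also do not know whether the factor $\ln\ln A$ for approximately sparse gradients is necessary.

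## A Proofs of the lower bounds

### A.1 Realizability and the shot floor

*Proof of Proposition 2.* The state $\bigotimes_jR_y(\theta_j)|0\rangle$ has amplitude $C$ on $|0^d\rangle$ and amplitude $x_j=C\tau_j$ on $|e_j\rangle$. Thus $\|s\|_2=2|C|\|x\|_2\le C^2+\|x\|_2^2\le1$. With $|g\rangle=\sum_jg_j|e_j\rangle$, the observable $|0^d\rangle\langle g|+|g\rangle\langle0^d|$ has norm $\|g\|_2$ and expectation $\langle g,s\rangle$.

Each $\phi_\omega$ has frequencies in $\{\pm\frac12\}^d$, and its Fourier coefficients have absolute sum at most $1+\sqrt2$. Since $(1+\sqrt2)^2<6$, the second term of Eq. 1 is a combination of functions $\cos(\langle v,\theta\rangle+\alpha)$, $v\in\{-1,0,1\}^d$, of total absolute weight at most $\frac1{4F}\sum_i|\gamma_i|$.

To realize such a function for $v\ne0$, take product $Y$-eigenstates $|\sigma\rangle,|\sigma'\rangle$ with $\sigma,\sigma'\in\{\pm1\}^d$ and $\sigma-\sigma'=2v$. Use the input $(|\sigma\rangle+|\sigma'\rangle)/\sqrt2$ and the observable $e^{i\alpha}|\sigma\rangle\langle\sigma'|+\text{h.c.}$ For $v=0$, use a multiple of the identity.

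So $f$ is a combination of outputs of the same rotation layer, with total absolute weight at most $\frac12$. A classical flag register realizes the combination with $\|O\|\le1$. One more ancilla in state $|0\rangle$ lets us replace $O$ by the $\pm1$-valued observable $Z\otimes O+X\otimes\sqrt{I-O^2}$. Finally, $\nabla s_j(0)=e_j$ and $\phi_\omega(0)=0$ give $\nabla f(0)=g$. □

*Proof of Proposition 1.* Take $k$ disjoint groups of $n=\lfloor d/k\rfloor$ coordinates, and let $\eta=8\varepsilon/\sqrt k$. Independently, each group is zero with probability $\frac12$, and otherwise has one uniformly placed entry $\eta$. Use $f=\langle g,s\rangle$.

Decode each group of $\widehat g$ to the nearest possibility. A wrong group contributes squared error at least $\eta^2/4$, so a successful run has at most $k/16$ wrong groups. A uniformly chosen group is therefore decoded correctly with probability at least $\frac23\cdot\frac{15}{16}=\frac58$.

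Let $P_{i0}$ and $P_{ij}$ be the transcript laws given that group $i$ is zero or has its entry at $j$. Group $i$ is decoded correctly with probability at most $\frac12+\frac1{2n}\sum_j\mathrm{TV}(P_{i0},P_{ij})$. By Pinsker's inequality, the average of $\mathrm{KL}(P_{i0}\|P_{ij})$ over $i,j$ is at least $\frac18$.

Conditionally on the other groups, a shot at $\theta$ contributes at most $\frac43\eta^2s_j(\theta)^2$ to this divergence, since $|f|\le\frac12$. Expectations of nonnegative variables under $P_{i0}$ are at most twice their unconditional values. With $T$ shots in total, convexity of KL and $\|s\|_2\le1$ bound the average divergence by $8\eta^2T/(3kn)$. Hence $T=\Omega(kd/\varepsilon^2)$. □

### A.2 Proof of Lemma 1

Multiplying functions on a finite set by a nonvanishing linear form raises their degree without lowering the dimension of their span. This observation underlies lower bounds on Waring rank (Carlini et al., 2012). We use a version of it that is stable under noise.

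Assume $C(\theta_t)\neq0$ for all $t$. The general case follows by continuity, along a sequence of designs on which $H$ is constant. Write $\tau_{tj}=\tan(\theta_{tj}/2)$, and put

$$Z=60\beta r^3,\qquad w_{tj}=\min\{1,Z\tau_{tj}^2\}.$$

*Step 1: the exceptional set.* Start with $L=[d]$. While some unmarked row $t$ has $\sum_{j\in L}w_{tj}<4r^3$, mark it and delete from $L$ every $j$ with $w_{tj}>1/(4r^6)$. Each marking deletes at most $16r^9$ coordinates, so $H=[d]\setminus L$ has the required size.

*Step 2: a partition.* Assign the elements of $L$ independently and uniformly to blocks $B_1,\dots,B_r$. The sum $W_{tb}=\sum_{j\in B_b}w_{tj}$ has mean $\mu_t=r^{-1}\sum_{j\in L}w_{tj}$ and variance at most $\mu_t\max_{j\in L}w_{tj}$. By Chebyshev's inequality:

- For an unmarked row, $\mu_t\ge4r^2$, so $\Pr(W_{tb}<1)\le4/\mu_t\le r^{-2}$.
- For a marked row, the variance is at most $r^{-4}$, so $\Pr(|W_{tb}-\mu_t|>1/r)\le r^{-2}$.

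Call a row *irregular* if its event occurs for some $b$. Fix a partition with at most $M/r$ irregular rows. Every other row either has $W_{tb}\ge1$ for all $b$, or is marked and has $W_{tb}\le1+2/r$ for all $b$. Call rows of the second kind *short*.

*Step 3: a chain of kernels.* Let $G=\beta S_LS_L^\top$ and $(V_b)_{tu}=Z\sum_{j\in B_b}\tau_{tj}\tau_{uj}$. Define

$$K_0=0,\qquad K_b=V_b\circ(K_{b-1}+G)=G\circ\sum_{a=1}^bV_a\circ\cdots\circ V_b.$$

Let $E_{tu}=\sum_{T\ne\emptyset}\tau_t^T\tau_u^T$, a sum of PSD rank-one matrices indexed by $T$. The product $V_a\circ\cdots\circ V_b$ is $Z^{b-a+1}$ times the part of this sum in which $T$ consists of one element from each of $B_a,\dots,B_b$. Different values of $a$ use different sets, so $\sum_aV_a\circ\cdots\circ V_b\preceq Z^rE$.

Also $G\preceq4\beta\,(cc^\top)\circ E$, where $c_t=C(\theta_t)^2$. The Schur product theorem and Eq. 2 give

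$$K_b\preceq4\beta Z^r\,\Phi\circ\Phi\preceq\Lambda\,\Phi\circ\Phi.\tag{5}$$

We always have $(V_b)_{t t}\ge W_{tb}$, with equality for marked rows. A short row therefore has $G_{tt}\le4\beta(r+2)/Z\le8\beta r/Z$. For $b\le r-1$ it follows that

$$(K_b+G)_{tt}\le r(1+2/r)^r\,G_{tt}\le8e^2\beta r^2/Z\le1/r.\tag{6}$$

*Step 4: a bounded potential.* Put $\Theta=\beta r$ and $\psi(x)=\ln(1+x)-\ln(1+x/\Theta)$. This function is increasing and concave, and $0\le\psi(x)\le\min\{x,\ln\Theta\}$. For PSD $P$, let $\Psi(P)=\mathrm{Tr}\,\psi(P)$. We need three facts.

(a) Passing to a principal submatrix does not increase $\Psi$, by interlacing.

(b) If $D\succeq I$ is diagonal, then $\Psi(DPD)\ge\Psi(P)$. Indeed, $DPD$ has the spectrum of $P^{1/2}D^2P^{1/2}\succeq P$.

(c) If $R$ is PSD with unit diagonal, then $\Psi(R\circ P)\ge\Psi(P)$ (Bapat & Sunder, 1985). To see this, take orthonormal eigenbases $(u_i)$ of $P$ and $(v_l)$ of $R\circ P$. The numbers $v_l^\top(R\circ u_iu_i^\top)v_l$ form a doubly stochastic matrix that maps the first spectrum to the second. Now apply Jensen's inequality.

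Fix $1\le b\le r$, and let $P=K_{b-1}+G$ and $U=\{t:(V_b)_{tt}\ge1\}$. On $U$, the matrix $V_b$ has the form $DRD$ with $D,R$ as above. Facts (a)–(c) give $\Psi(K_b)\ge\Psi(P_{UU})$.

Apply (c) again, with the all-ones block on $U$ and the identity on its complement. This gives

$$\Psi(P)\le\Psi(P_{UU})+\sum_{t\notin U}\psi(P_{tt}).$$

Each row outside $U$ is irregular or short. Using Eq. 6, we obtain

$$\Psi(K_{b-1}+G)\le\Psi(K_b)+\frac Mr(\ln\Theta+1).$$

*Step 5: telescoping.* Since $\Psi(K_0)=0$ and $\Psi(K_r)\le M\ln\Theta$,

$$\sum_{b=0}^{r-1}\big[\Psi(K_b+G)-\Psi(K_b)\big]\le M(2\ln\Theta+1).$$

Choose the $b$ with the smallest summand. We also have

$$\ln\det\Big(I+\frac{K_b+G}\Theta\Big)-\ln\det\Big(I+\frac{K_b}\Theta\Big)\le\frac{\mathrm{Tr}\,G}\Theta\le\frac Mr.$$

Adding the two bounds gives

$$\ln\det\big(I+\beta S_L^\top(I+K_b)^{-1}S_L\big)=\ln\frac{\det(I+K_b+G)}{\det(I+K_b)}\le\frac{2M}r(\ln\Theta+1).$$

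Eq. 5 now yields Eq. 3. □

### A.3 Proof of Theorem 1

All $o(1)$ terms are uniform as $d\to\infty$. Set

$$r=\max\Big\{1,\Big\lfloor\frac{\ln N}{80\ln A}\Big\rfloor\Big\},\qquad\Lambda=N^{0.05},\qquad F=\lceil N^{0.9}\rceil.$$

Since $r\ge\ln N/(160\ln A)$, it suffices to rule out estimators making exactly

$$M\le\frac{kr\ln A_*}{48\ln A}\tag{7}$$

evaluations. For large $d$, Eq. 7 implies $M\le kr\le N^{0.26}$.

*Step 1: the random instance.* Take $k$ disjoint groups of $n=\lfloor d/k\rfloor$ coordinates. Choose $j_i$ uniformly in group $i$, and put

$$g=\eta\sum_ie_{j_i},\qquad\eta=2\varepsilon/\sqrt k.$$

In Eq. 1, choose uniform sign vectors $\omega_i,\omega_i'$ and standard Gaussian $\gamma_i$. All choices are independent. With probability $1-o(1)$ we have $\sum_i|\gamma_i|\le F$, and then Proposition 2 applies.

Let $\widehat j_i$ maximize $\widehat g$ on group $i$. If $\widehat j_i\ne j_i$, this group contributes squared error at least $\eta^2/2$. A successful run therefore has $\widehat j_i=j_i$ for at least $k/2$ groups.

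*Step 2: Gaussian observations.* We use the following result (Chen et al., 2011, Chapter 7). A sum of independent indicators with variance $\sigma^2$ is within total variation distance $O(1/\sigma)$ of the normal variable with the same mean and variance, rounded to the nearest integer.

Suppose $|f(\theta)|\le\frac12$ and we observe $Y\sim\mathcal N(f(\theta),1/(2N))$. Let $\bar Y$ be $Y$ clipped to $[-\frac12,\frac12]$. Form $Y'$ by adding to $Y$ fresh Gaussian noise of variance $(\frac12-\bar Y^2)/N$. Replacing $\bar Y$ by $f(\theta)$ in this variance changes the law by $O(\mathbb E|Y-f(\theta)|)=O(N^{-1/2})$ in total variation.

Round $N(1+Y')/2$ to the nearest element of $\{0,\dots,N\}$. The result is within $O(N^{-1/2})$ of the law of the number of $+1$ outcomes in $N$ shots. A random permutation supplies the order of the outcomes.

Since $M/\sqrt N=o(1)$, we may run the estimator through this simulator on observations

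$$y_t=\sqrt{2N}f(\theta_t)+z_t,\qquad z_t\sim\mathcal N(0,1).$$

This changes its success probability by $o(1)$. Fix the random seeds of the estimator and the simulator. At most $(N+1)^M$ designs can then occur.

*Step 3: the covariance of the curvature.* Let $\chi_i=\phi_{\omega_i}\phi_{\omega_i'}$. For a fixed design, put

$$\widehat K_{tu}=F^{-1}\sum_i\chi_i(\theta_t)\chi_i(\theta_u).$$

Its expectation is $\Phi\circ\Phi$, and $|\chi_i|\le6$. By Hoeffding's inequality, a given entry deviates by more than $1/(2\Lambda M)$ with probability $\exp(-\Omega(N^{0.28}))$. Across all possible designs there are only $\exp(O(N^{0.26}\ln N))$ entries.

With probability $1-o(1)$, every possible design thus satisfies $\|\widehat K-\Phi\circ\Phi\|\le1/(2\Lambda)$. Fix sign vectors with this property.

For $u\in\mathbb R^d$, let $p_u$ be the density of $y=(y_1,\dots,y_M)$ when $u$ replaces $g$. The Gaussian experiment is defined for every $u$. Each $y$ determines a design. Integrating over $\gamma$ shows that $p_u(y)$ is the Gaussian density at $y$ with mean $\sqrt{2N}Su$ and covariance

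$$\Sigma=I+\frac{2N}{576F}\widehat K\succeq I+\Lambda\widehat K\succeq\frac12(I+\Lambda\,\Phi\circ\Phi).$$

Here $S$ and $\Sigma$ depend on $y$, but not on $u$.

Let $J=2NS^\top\Sigma^{-1}S$ and $\pi=A_*^{1/4}/n\le\frac14$. Then $8\pi\eta^2N\le64A^{5/4}\le A^2$. Take $\beta=A^2$.

If $r\ge2$, Lemma 1 applies, because $4\beta(60\beta r^3)^r\le A^{4r}\le\Lambda$. If $r=1$, Eq. 3 holds with $H=\emptyset$, because Hadamard's inequality gives $\det(I+\beta SS^\top)\le(1+\beta)^M$. In both cases, every $y$ has a set $H$ with complement $L$ such that

$$\det(I+2\pi\eta^2J_{LL})\le A^{6M/r}\le A_*^{k/8},\qquad
\pi|H|\le32k\,\frac{kA_*^{1/4}r^{10}}d\le\frac k2.\tag{8}$$

The last inequality uses $k\le d^{1/4}$ and $r^{10}\le A_*^{1/4}\le d^{1/4}$.

*Step 4: a pointwise likelihood bound.* Fix $\mathcal I\subseteq[k]$. Write $g=g'+g''$, where $g'$ contains the entries in the groups of $\mathcal I$.

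Let $\xi\in\mathbb R^d$ have independent coordinates, equal to $0$ with probability $1-\pi$ and to each of $\pm\eta$ with probability $\pi/2$. The probability density

$$Q_{g''}(y)=\mathbb E_\xi\,p_{g''+\xi}(y)$$

does not depend on $g'$.

Now fix $y$, and hence $H$. Restrict the expectation to the event that $\xi$ agrees with $g'$ on $H\cup\mathrm{supp}\,g'$. By Eq. 8, this event has probability at least

$$(\pi/2)^{|\mathcal I|}(1-\pi)^{|H|}\ge(\pi/2)^{|\mathcal I|}e^{-k}.$$

On this event $g''+\xi=g+u$, where $u$ is supported on $L'=L\setminus\mathrm{supp}\,g'$ and retains its independent symmetric coordinates there. For a vector $b$ depending only on $y$ and $g$,

$$\frac{p_{g+u}(y)}{p_g(y)}=\exp\big(\langle b,u\rangle-\tfrac12u^\top Ju\big).$$

Averaging over $u$ and $-u$ turns the linear term into a factor $\cosh\langle b,u\rangle\ge1$. With $\zeta\sim\mathcal N(0,J_{L'L'})$,

$$\mathbb E_ue^{-u^\top Ju/2}=\mathbb E_\zeta\prod_{j\in L'}\big(1-\pi+\pi\cos\eta\zeta_j\big)
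\ge\mathbb E_\zeta e^{-\pi\eta^2\|\zeta\|_2^2}=\det(I+2\pi\eta^2J_{L'L'})^{-1/2}.$$

The inequality uses $1-x\ge e^{-2x}$ on $[0,\frac12]$. Interlacing and Eq. 8 bound the last expression below by $A_*^{-k/16}$. Hence, for every $y$,

$$p_g(y)\le(2/\pi)^{|\mathcal I|}\,e^k\,A_*^{k/16}\,Q_{g''}(y).\tag{9}$$

*Step 5: counting.* Given $y$, only one of the $n^{|\mathcal I|}$ choices of $g'$ agrees with the guesses $(\widehat j_i)_{i\in\mathcal I}$. Averaging Eq. 9 and integrating over $y$ gives

$$\Pr(\widehat j_i=j_i\text{ for all }i\in\mathcal I)\le\Big(\frac2{\pi n}\Big)^{|\mathcal I|}e^kA_*^{k/16}.$$

Recall that $\pi n=A_*^{1/4}$. Summing over sets with $|\mathcal I|\ge k/2$ bounds the success probability by $(4eA_*^{-1/16})^k=o(1)$. The estimator thus succeeds on the random instance with probability $o(1)$, whereas Definition 1 would give at least $\frac23-o(1)$. □

## B Proofs of the estimator and cost results

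### B.1 Proof of Lemma 2

Let $n=|U|$, and expand the entire function $f(tv)=\sum_lc_lt^l$. Its coefficients satisfy

$$l!\,c_l=\sum_{j_1,\dots,j_l\in U}\partial_{j_1}\cdots\partial_{j_l}f(0)\,v_{j_1}\cdots v_{j_l}.$$

All derivatives and weights have magnitude at most one, and every product of the signs has expectation $0$ or $1$. Therefore

$$(l!)^2\,\mathbb Ec_l^2\le\mathbb E\Big(\sum_{j\in U}\Delta_j\Big)^{2l}\le(2l-1)!!\,n^l\le l!\,(2n)^l.$$

The $w_i$ are the derivatives at $0$ of the Lagrange basis polynomials for the nodes $-q,\dots,q$; the node $0$ has weight zero. So Eq. 4 is exact for polynomials of degree at most $2q$. Also $|w_i|\le1/|i|$.

Put $u=qh\sqrt{2n}=N^{-1/(4q+2)}\le1$. The truncation error has $L^2$ norm at most

$$\sum_{l>2q}\frac{(2n)^{l/2}}{\sqrt{l!}}\,2q\,(qh)^{l-1}\le2q\sqrt{2n}\,u^{2q},$$

since $\sum_{l\ge3}(l!)^{-1/2}<1$. The shot error has $L^2$ norm at most

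$$\frac{(\sum_iw_i^2)^{1/2}}{h\sqrt N}\le\frac{2q\sqrt{2n}}{u\sqrt N}.$$

As $u^{2q+1}=N^{-1/2}$, the two bounds are equal. Their sum is at most $6q\sqrt{n/N}/u$. □

### B.2 Proof of Lemma 3

With probability at least $9/10$, no other member of $T$ shares the bucket of $j$. Condition on this event, and write $\mathcal E=\|g_{R\setminus T}\|_2^2$. Let $U_i$ consist of the coordinates sharing the bucket and the first $i$ labels of $j$. Then

$$\mathbb E\|g_{U_i\setminus\{j\}}\|_2^2\le\frac{\mathcal E}{KP_i},\qquad
\mathbb E\big[|U_i|\,\mathbf 1_{|U_i|\ge2}\big]\le\frac{2d}{KP_i}.$$

The choice of $q_i$ gives $N^{1/(2q_i+1)}\le(AP_i)^{1/8}$ and $72q_i^2\le A^{1/8}$. For either probe on $U_i$, Lemma 2 and the independence of the signs yield

$$\mathbb E\big[(Y-a_j\Delta_jg_j)^2\,\mathbf 1_{|U_i|\ge2}\big]\le\frac{2(\mathcal E+\nu)}{KP_i^{7/8}}.$$

If both errors have magnitude at most $|g_j|/(8D_i)$, then $|D_iY_1/Y_0-b_i(j)|<\frac12$. The search then moves from $U_i$ to $U_{i+1}$.

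We have $D_i^2\le D^2P_i^{1/2}$ and $P_i\ge2^i$. By Chebyshev's inequality, the probability of a first mistake at any stage is at most

$$\frac{256D^2(\mathcal E+\nu)}{Kg_j^2}\sum_{i\ge0}2^{-3i/8}\le\frac15.$$

At the first index with $P_i\ge d^2$, we have $U_i=\{j\}$ except with probability at most $1/d$. The total failure probability is at most $\frac1{10}+\frac15+\frac1d\le\frac12$. □

### B.3 Proof of Theorem 2

*Accuracy.* Let $k_\ell=k8^{-\ell}$. At the start of round $\ell$, let $T$ index the $\lfloor k_\ell\rfloor$ largest entries of $g$ in magnitude within $R$, or all of $R$ if it is smaller. Put $\mathcal E_\ell=\|g_{R\setminus T}\|_2^2$.

Each member of $T$ that meets the threshold of Lemma 3 is missed with probability at most $2^{-\ell-8}$. By Markov's inequality, at most $k_{\ell+1}$ of them are missed, except with probability $2^{-\ell-5}$.

Since $D^2\le4\kappa^{2^{-\ell-1}}$, the members of $T$ below the threshold have total energy at most $2^{-\ell-2}\kappa^{2^{-\ell-1}}(\mathcal E_\ell+\nu)$. With probability at least $15/16$, every round therefore satisfies

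$$\mathcal E_{\ell+1}+\nu\le(1+2^{-\ell-2})\,\kappa^{2^{-\ell-1}}(\mathcal E_\ell+\nu).$$

After the last round $k_{\ell+1}<1$. Multiplying these inequalities gives, for the final set $R$,

$$\|g_R\|_2^2\le2\kappa\big(\mathrm{tail}_k(g)^2+\nu\big)\le2\kappa\,\mathrm{tail}_k(g)^2+\varepsilon^2/2.$$

In total $O(k)$ coordinates are removed. Their PSR estimates have expected squared error $O(k/N)=O(\varepsilon^2/A)$. For large $d$, this error exceeds $\varepsilon^2/2$ with probability at most $1/10$. The accuracy claim follows.

*Cost.* In a pass, $P_1=D$ and $P_{i+1}\ge P_i^{9/8}$. Thus $O(\ln(2+\ln A/\ln D))$ stages have $P_i\le A$, and each costs $O(\ln N/\ln A)$ evaluations per bucket.

Every executed stage has $AP_i\le N^3$, so $q_i=O(\ln N/\ln(AP_i))$. The costs of the later stages are therefore bounded by a geometric series with sum $O(\ln N/\ln A)$.

In round $\ell$, we have $\ln D\ge2^{-\ell-4}\ln2\kappa$, and the passes contain $O((\ell+1)k4^{-\ell})$ buckets. The number of probe evaluations is

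$$O\Big(\sum_{\ell\ge0}(\ell+1)^2\,4^{-\ell}\cdot k\,\frac{\ln N}{\ln A}\,\ln\Big(2+\frac{\ln A}{\ln2\kappa}\Big)\Big).$$

The series converges, and PSR adds $O(k)$ evaluations. □

### B.4 Proof of Corollary 2

Suppose that $T\le A'kd/\varepsilon^2$ with $(\ln d)^{41}\le A'\le d/2$. Set $N=\lceil A'd/\varepsilon^2\rceil$. An evaluation with $t$ shots can be simulated by $\lceil t/N\rceil$ evaluations with $N$ shots each. The simulated estimator makes at most $M+T/N\le M+k$ evaluations.

For large $d$, Theorem 1 applies and gives

$$M+k=\Omega\Big(\frac{k\ln d}{\ln A'}\Big).$$

Taking $A'=(\ln d)^a$ proves the lower bound in (i). Taking $A'=d^{\,c/\ln\ln d}$, with $c=c(a)>0$ sufficiently small, contradicts $M\le ak\ln\ln d$. This proves (ii).

For attainment, run Algorithm 1 with $N=\lceil(d/\varepsilon^2)(\ln d)^{41}\rceil$ and $\kappa=\sqrt A$. It makes $O(k\ln d/\ln\ln d)$ evaluations and, for large $d$, uses at most $(kd/\varepsilon^2)(\ln d)^{42}$ shots. □
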